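\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{An Elementary Proof of the Rate-Sharing Region for Distributed Testing Against Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit testing against independence with one sensor and two decision centers, connected by one common and two individual links of limited \emph{expected} rate. Hamad, Sarkiss, and Wigger determined the region of type-II error exponents for this network. We give a short new proof of their theorem for finite memoryless sources, all nonnegative rates, and all type-I error thresholds in $[0,1)$. The converse keeps the auxiliary random variables of the classical weak converse and adds one application of Bayes' rule and Chebyshev's inequality. It needs no typical sets, no blowing-up lemma, and no asymptotic Markov chains. The same argument gives their strong converse under maximum rate constraints when the two thresholds sum to less than one.
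\end{abstract}
\begin{IEEEkeywords}
Distributed hypothesis testing, error exponents, expected rate constraints, information density, strong converse.
\end{IEEEkeywords}

\section{Introduction}

We consider a sensor that describes its observations to two decision centers. Each center must decide whether its own observations are correlated with those of the sensor (the \emph{null hypothesis}) or independent of them (the \emph{alternative hypothesis}). It may reject a true null hypothesis with a prescribed probability, and it wants the probability of the opposite error to decay with the largest possible exponent.

Under \emph{maximum-rate constraints}, the problem with one center goes back to Ahlswede and Csisz\'ar \cite{AC}, see also Han \cite{Han}. Two centers with vanishing type-I errors were treated by Salehkalaibar, Wigger, and Timo \cite{SWT}. \emph{Expected-rate constraints} were introduced by Salehkalaibar and Wigger \cite{SW}, and Hamad, Sarkiss, and Wigger \cite{HSW} solved the two-center problem under such constraints. Their converse changes the measure on three subsets of a typical set. On each subset it applies the blowing-up lemma and a super-additivity inequality of Tyagi and Watanabe \cite{TW}. The simplest converse technique we know for such problems is the later one of \cite{Multihop,Typical}, developed there for other networks. It avoids blowing-up by conditioning on typical sequences for which the centers accept. This event depends on the centers' observations, so the conditioning destroys the Markov chains of the problem, and they must be recovered in the limit.

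In this paper, we prove the theorem of \cite{HSW} without conditioning on any decision. We average the information density of the weak converse given the sensor's observations. The result is a score $G_i$ for center $i$ that the sensor can compute. The weak converse says that the exponent is at most the \emph{mean} of $G_i$ when the type-I error vanishes. We show that the exponent is asymptotically at most $G_i$ \emph{itself}, except with the probability allowed for a type-I error. Two bits then record which scores are large enough. Once these bits are added to the common message, the usual chain-rule computation gives the region, and the Markov chain holds exactly at every blocklength. We also prove achievability directly from the textbook covering lemma.

Several ingredients are borrowed. The use of Chebyshev's inequality given the channel input is Wolfowitz's \cite{Wolfowitz}. The backward channel in Appendix~\ref{app:lemma} was used by Oohama \cite[proof of Lemma~2]{Oohama}, who continues with a recursion over tilted measures. A related backward summation appears in \cite{WW}. The split into four classes, the entropy bound for bit-strings, and the final compactness step follow \cite{HSW}, and the coding scheme streamlines those of \cite{SWT,HSW}. What is new, to our knowledge, is Lemma~\ref{lem} and the use of the scores to define the classes.

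\textit{Notation:} Alphabets are finite, logarithms are binary, and $\len(\m)$ is the length of a bit-string $\m$. The index $i\in\{1,2\}$ refers to a center, and $k\in\{0,1,2\}$ to a link or an observation.

\section{System Model}

Fix a pmf $P_{Y_0Y_1Y_2}$, and discard all letters of marginal probability zero. The observations $(Y_0^n,Y_1^n,Y_2^n)$ are i.i.d. with pmf
\begin{equation}
P_{Y_0Y_1Y_2}\ \text{ if } \mathcal H=0,\qquad P_{Y_0}P_{Y_1Y_2}\ \text{ if } \mathcal H=1 .
\end{equation}
A code of blocklength $n$ maps $Y_0^n$ to three bit-strings $\M_0,\M_1,\M_2$. It also specifies, for each center $i$, a guess $\hat{\mathcal H}_i\in\{0,1\}$ as a function of $(\M_0,\M_i,Y_i^n)$. Its error probabilities are
\begin{align}
\alpha_{i,n}&\triangleq\Pr[\hat{\mathcal H}_i=1\mid\mathcal H=0],\\
\beta_{i,n}&\triangleq\Pr[\hat{\mathcal H}_i=0\mid\mathcal H=1].
\end{align}

\begin{definition}
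A pair $(\theta_1,\theta_2)$ is \emph{achievable} for rates $R_0,R_1,R_2$ and thresholds $\epsilon_1,\epsilon_2$ if some sequence of codes satisfies, for all $k$ and $i$,
\begin{gather}
\E[\len(\M_k)]\le nR_k,\label{eq:len}\\
\varlimsup_{n\to\infty}\alpha_{i,n}\le\epsilon_i,\qquad
\varliminf_{n\to\infty}\frac1n\log\frac1{\beta_{i,n}}\ge\theta_i .
\end{gather}
\end{definition}

\begin{definition}
The \emph{exponents region} $\mathcal E^*$ is the closure of the set of achievable pairs. The region $\mathcal E^*_{\rm fix}$ is defined likewise, with $\len(\M_k)\le nR_k$ in place of \eqref{eq:len}.
\end{definition}

\section{Main Results}

Both statements below are due to \cite{HSW}; our contribution is their proof. Every tuple of auxiliary random variables is understood to be conditionally independent of $(Y_1,Y_2)$ given $Y_0$, with $(Y_0,Y_1,Y_2)\sim P_{Y_0Y_1Y_2}$.

\begin{thm}\label{thm1}
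Let $R_0,R_1,R_2\ge0$ and $\epsilon_1,\epsilon_2\in[0,1)$. Then $(\theta_1,\theta_2)\in\mathcal E^*$ if and only if there are numbers $\sigma_0,\sigma_1,\sigma_2\ge0$ with $\sigma_0+\sigma_1+\sigma_2\le1$ and auxiliary tuples $(U_0^0,U_1^0,U_2^0)$, $(U_0^1,U_1^1)$, $(U_0^2,U_2^2)$ such that, for $i\in\{1,2\}$,
\begin{subequations}\label{eq:region}
\begin{align}
\theta_i&\le\min_{j\in\{0,i\}}I(U_0^jU_i^j;Y_i),\label{eq:theta}\\
R_0&\ge\sum_{j\in\{0,1,2\}}\sigma_jI(U_0^j;Y_0),\label{eq:R0}\\
R_i&\ge\sum_{j\in\{0,i\}}\sigma_jI(U_i^j;Y_0|U_0^j),\label{eq:Ri}\\
\sigma_0+\sigma_i&\ge1-\epsilon_i,\label{eq:sigma}\\
\sigma_0&\ge1-\epsilon_1-\epsilon_2.\label{eq:sigma0}
\end{align}
\end{subequations}
\end{thm}
\begin{IEEEproof}
Section~\ref{sec:converse} gives the converse and Appendix~\ref{app:ach} the achievability.
\end{IEEEproof}

Condition \eqref{eq:sigma0} needs no separate proof: add the two conditions \eqref{eq:sigma} and use $\sigma_0+\sigma_1+\sigma_2\le1$. The value $\epsilon_i=1$, which the definitions in \cite{HSW} formally admit, must be excluded. In that case center $i$ may always declare $1$, so $\beta_{i,n}=0$ and \eqref{eq:theta} is false.

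\begin{thm}\label{thm2}
Let $R_0,R_1,R_2\ge0$, and let $\epsilon_1,\epsilon_2\ge0$ satisfy $\epsilon_1+\epsilon_2<1$. Then $(\theta_1,\theta_2)\in\mathcal E_{\rm fix}^*$ if and only if some auxiliary tuple $(U_0,U_1,U_2)$ satisfies $R_0\ge I(U_0;Y_0)$ and, for $i\in\{1,2\}$,
\begin{equation}
R_i\ge I(U_i;Y_0|U_0),\qquad\theta_i\le I(U_0U_i;Y_i).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:fix}.
\end{IEEEproof}

Unlike the method of \cite{Typical}, our argument does not give an exponentially strong converse. Neither theorem requires one.

\section{Converse Proof to Theorem~\ref{thm1}}\label{sec:converse}

Consider a code of blocklength $n$. All probabilities other than $\beta_{i,n}$ are taken under $\mathcal H=0$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the observations, and put
\begin{equation}
Y_k\triangleq Y_{k,T},\quad U_0\triangleq(\M_0,Y_0^{T-1},T),\quad U_i\triangleq\M_i .
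\end{equation}
Then $(Y_0,Y_1,Y_2)\sim P_{Y_0Y_1Y_2}$. Define the information density and the score of center $i$ by
\begin{equation}
\imath_i\triangleq\log\frac{P_{Y_i|U_0U_i}(Y_i|U_0,U_i)}{P_{Y_i}(Y_i)},\qquad G_i\triangleq\E[\imath_i\mid Y_0^n].
\end{equation}

\begin{lemma}\label{lem}
There is a constant $c$, depending only on $P_{Y_1}$ and $P_{Y_2}$, such that for every code, every real $a$, and every $\delta>0$,
\begin{equation}
\Pr[G_i<a-\delta]\le\alpha_{i,n}+2^{na}\beta_{i,n}+\frac{c}{n\delta^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemma}.
\end{IEEEproof}

\smallskip
\emph{The classes.} Let $(\theta_1,\theta_2)\in\mathcal E^*$ and $\delta>0$. There is a sequence of codes that meets the rate and type-I constraints and has $\beta_{i,n}\le2^{-n(\theta_i-\delta)}$ for large $n$. Call center $i$ \emph{served} if $G_i\ge\theta_i-3\delta$. Set $J=0$ if both centers are served, $J=i$ if only center $i$ is, and $J=3$ if neither is. Write $\sigma_j\triangleq\Pr[J=j]$. For large $n$, Lemma~\ref{lem} with $a=\theta_i-2\delta$ gives
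\begin{equation}\label{eq:c1}
\sigma_0+\sigma_i\ge1-\epsilon_i-\delta .
\end{equation}
Since $J$ and the $U_k$ are functions of $(Y_0^n,T)$, we have the Markov chain
\begin{equation}\label{eq:markov}
(J,U_0,U_1,U_2)\to Y_0\to(Y_1,Y_2).
\end{equation}

\emph{The rates.} For any function $F$ of the i.i.d. sequence $Y_0^n$, the chain rule gives
\begin{equation}\label{eq:chain}
I(F,Y_0^{T-1},T;Y_0)=\frac1n\sum_{t=1}^nI(F;Y_{0,t}|Y_0^{t-1})=\frac{H(F)}n .
\end{equation}
Also $H(J)\le2$ and
\begin{align}
H(\M_k)&\le\E[\len(\M_k)]+H(\len(\M_k))\nonumber\\
&\le nR_k+\log\big(e(1+nR_k)\big),
\end{align}
because the geometric law maximizes entropy on the nonnegative integers for a given mean. Apply \eqref{eq:chain} to $F=J$, to $F=(J,\M_0)$, and to $F=(J,\M_0,\M_i)$. For large $n$, this yields
\begin{align}
I(J;Y_0)&\le H(J)/n\le\delta,\label{eq:c2}\\
I(U_0;Y_0|J)&\le H(J,\M_0)/n\le R_0+\delta,\label{eq:c3}\\
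I(U_i;Y_0|U_0,J)&=H(\M_i|J,\M_0)/n\le R_i+\delta.\label{eq:c4}
\end{align}

\emph{The exponents.} Let $j\in\{0,i\}$ and $\sigma_j>0$. As $J$ is a function of $Y_0^n$,
\begin{align}
\theta_i-3\delta&\le\E[G_i|J=j]=\E[\imath_i|J=j]\nonumber\\
&\le I(U_0U_i;Y_i|J=j)+D(P_{Y_i|J=j}\|P_{Y_i}).
\end{align}
The last step is Gibbs' inequality: replacing the numerator in $\imath_i$ by the true conditional pmf $P_{Y_i|U_0U_i,J=j}$ can only increase the expectation. Moreover,
\[
\sigma_jD(P_{Y_i|J=j}\|P_{Y_i})\le I(J;Y_i)\le I(J;Y_0)\le\delta .
\]
Reading the left side below as $0$ when $\sigma_j=0$, we get
\begin{equation}\label{eq:c5}
\sigma_jI(U_0U_i;Y_i|J=j)\ge\sigma_j\theta_i-4\delta,\quad j\in\{0,i\}.
\end{equation}

\emph{The limit.} We first bound the alphabets in the standard way, separately on each event $J=j$ of positive probability. The pmf of $Y_0$ and the five entropies $H(Y_0|U_0)$, $H(Y_0|U_0U_i)$, $H(Y_i|U_0U_i)$ are averages over the values of $U_0$. By Carath\'eodory's theorem, we can preserve them while reweighting $U_0$ onto at most $|\mathcal Y_0|+5$ values. Given each remaining value, we likewise reweight $U_i$ onto at most $|\mathcal Y_0|+2$ values, preserving the conditional pmf of $Y_0$ and the two entropies that involve $U_i$. We then relabel the values, take $U_1$ and $U_2$ conditionally independent given $(J,U_0,Y_0)$, and draw $(Y_1,Y_2)$ from $P_{Y_1Y_2|Y_0}$. This retains \eqref{eq:markov}, the pmf of $(J,Y_0)$, and, for every $j$, the mutual informations in \eqref{eq:c3}, \eqref{eq:c4}, and \eqref{eq:c5} given $J=j$.

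For each $\delta$ we thus have a channel $P_{JU_0U_1U_2|Y_0}$ on fixed finite alphabets that satisfies \eqref{eq:c1}, \eqref{eq:c2}--\eqref{eq:c4}, and \eqref{eq:c5}. All terms in these conditions are continuous in the channel. Hence a limit point as $\delta\downarrow0$ satisfies them with $\delta=0$. In this limit $J$ is independent of $Y_0$, so the sources have pmf $P_{Y_0Y_1Y_2}$ given $J=j$.

For $\sigma_j>0$, let the $U_k^j$ be distributed as the $U_k$ given $J=j$. Then \eqref{eq:c1} is \eqref{eq:sigma}. Dropping nonnegative terms from \eqref{eq:c3} and \eqref{eq:c4} gives \eqref{eq:R0} and \eqref{eq:Ri}, and \eqref{eq:c5} gives the bound in \eqref{eq:theta} for these $j$. For $\sigma_j=0$, take $U_0^j=Y_0$ and the other auxiliaries constant. This costs no rate, and it only requires $\theta_i\le I(Y_0;Y_i)$. That bound follows by data processing from a class in $\{0,i\}$ of positive probability, which exists because $\sigma_0+\sigma_i\ge1-\epsilon_i>0$. \hfill\IEEEQED

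\appendices

\section{Achievability Proof for Theorem~\ref{thm1}}\label{app:ach}

A tuple of sequences is \emph{$\mu$-typical} if every letter tuple occurs with relative frequency within a factor $1\pm\mu$ of its probability. We use the covering lemma \cite[Lemma~3.3]{EGK} in the following form.

Fix $P_{VXU}$ and $R>I(X;U|V)$. Let $\mu$ be small enough and $0<\mu'<\mu$, and suppose that $(V^N,X^N)$ is $\mu'$-typical with probability tending to one. Draw at least $2^{NR}$ words from $\prod_tP_{U|V}(\cdot|V_t)$, conditionally independently of each other and of $X^N$ given $V^N$. Then, with probability tending to one, some word is $\mu$-typical together with $(V^N,X^N)$. If $I(X;U|V)=0$, a single word suffices, by the law of large numbers.

\subsection{The Scheme}

Suppose that \eqref{eq:region} holds. If $Y_0$ is constant, then $\theta_1,\theta_2\le0$, and it suffices to send nothing and always declare $0$. So assume $p\triangleq\max_yP_{Y_0}(y)<1$. Adding sequences one at a time, we find disjoint sets $\mathcal D_0,\mathcal D_1,\mathcal D_2\subseteq\mathcal Y_0^n$ with
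\begin{equation}\label{eq:D}
\sigma_j-p^n\le\Pr[Y_0^n\in\mathcal D_j]\le\sigma_j .
\end{equation}
Take $U_2^1$ and $U_1^2$ constant, and put $r_0^j\triangleq I(U_0^j;Y_0)$ and $r_i^j\triangleq I(U_i^j;Y_0|U_0^j)$. Fix $\delta\in(0,1)$, a small $\mu>0$, and $N\triangleq\lfloor(1-\delta)n\rfloor$.

For $j\in\{0,1,2\}$, codebook $j$ consists of words of length $N$, indexed by bit-strings $\m_k$ of length $\lfloor nr_k^j\rfloor$. The words $\mathbf u_0^j(\m_0)$ are drawn i.i.d. from $P_{U_0^j}$. The words $\mathbf u_i^j(\m_0,\m_i)$ are drawn independently by passing $\mathbf u_0^j(\m_0)$ through $P_{U_i^j|U_0^j}$.

If $Y_0^n\in\mathcal D_j$, the sensor sends the first $\m_0$ for which $(\mathbf u_0^j,Y_0^N)$ is $\mu/2$-typical. On link $i$ it then sends the first $\m_i$ for which $(\mathbf u_0^j,\mathbf u_i^j,Y_0^N)$ is $\mu$-typical. A failed search returns the all-zero index. Outside the three sets, all messages are empty.

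Center $i$ is not told $j$. For each $j\in\{0,i\}$ whose index lengths match the received strings, it looks up the two words and computes
\begin{equation}
L_i^j\triangleq\prod_{t=1}^N\frac{P_{Y_i|U_0^jU_i^j}(Y_{i,t}|u_{0,t}^j,u_{i,t}^j)}{P_{Y_i}(Y_{i,t})}.
\end{equation}
It declares $0$ if and only if one of these is at least $2^{N(\theta_i-\delta)}$.

\subsection{Analysis}

By \eqref{eq:D}, $\E[\len(\M_k)]\le n\sum_j\sigma_jr_k^j\le nR_k$. This holds for every $n$, and also when $R_k=0$.

Under $\mathcal H=1$, the messages are independent of $Y_i^n$, so each computed $L_i^j$ has mean one given the messages. For any codebooks, Markov's inequality gives $\beta_{i,n}\le2\cdot2^{-N(\theta_i-\delta)}$.

Now let $\mathcal H=0$. Each $r=r_k^j$ is either zero or satisfies $\lfloor nr\rfloor/N\to r/(1-\delta)>r$. Apply the covering lemma with $V$ constant and then with $V=U_0^j$. It shows that the searches, run in all three codebooks, all succeed with probability tending to one. We fix codebooks with this property.

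Condition on a sequence in $\mathcal D_j$, $j\in\{0,i\}$, for which the searches succeed. Then $\log L_i^j$ is a sum of $N$ independent terms. Typical sequences contain only letter tuples of positive probability, so these terms are bounded in absolute value by a constant $C$ that depends only on the single-letter pmfs. By typicality, the mean of the sum is at least
\[
N\big(I(U_0^jU_i^j;Y_i)-\mu C\big)\ge N(\theta_i-\delta/2)
\]
for small $\mu$. By Chebyshev's inequality, center $i$ declares $1$ with probability at most $4C^2/(N\delta^2)$. Therefore
\begin{equation}
\varlimsup_{n\to\infty}\alpha_{i,n}\le1-\sigma_0-\sigma_i\le\epsilon_i .
\end{equation}
The exponents $(1-\delta)(\theta_i-\delta)$ are thus achievable, and letting $\delta\downarrow0$ shows that $(\theta_1,\theta_2)\in\mathcal E^*$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

Abbreviate $X_t=Y_{0,t}$, $Y_t=Y_{i,t}$, $P_Y=P_{Y_i}$, and $\M=(\M_0,\M_i)$. Put $V_t\triangleq(\M,X^{t-1})$. We write $P(\cdot|\cdot)$ for conditional pmfs under $\mathcal H=0$, chosen to be arbitrary pmfs where the condition has probability zero. Let
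\begin{equation}
\Lambda\triangleq\prod_{t=1}^n\frac{P(Y_t|V_t)}{P_Y(Y_t)} .
\end{equation}
Averaging over $T$ shows that $nG_i=\E[\log\Lambda\mid X^n]$.

\emph{Bayes' rule.} Since $V_t\to X_t\to Y_t$ is a Markov chain, every triple $(\m,x^n,y^n)$ of positive probability satisfies
\begin{align}
P(\m,x^n,y^n)&=P(\m)\prod_tP(x_t|v_t)P(y_t|x_t)\nonumber\\
&=P(\m)\prod_tP(y_t|v_t)P(x_t|v_t,y_t)\nonumber\\
&=\Lambda\,P(\m)P_Y^n(y^n)\prod_tP(x_t|\m,x^{t-1},y_t).
\end{align}
Summed over $x_n$, then over $x_{n-1}$, and so on, the last product gives one. Moreover, $P(\m)P_Y^n(y^n)$ is the pmf of $(\M,Y^n)$ under $\mathcal H=1$. Divide by $\Lambda$, and sum over $x^n$ and over the pairs $(\m,y^n)$ for which center $i$ declares $0$. We obtain $\E[\mathbf 1\{\hat{\mathcal H}_i=0\}/\Lambda]\le\beta_{i,n}$, and hence
\begin{equation}\label{eq:bayes}
\Pr[\log\Lambda\le na]\le\alpha_{i,n}+2^{na}\beta_{i,n}.
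\end{equation}

\emph{Chebyshev's inequality.} Given $X^n$, the $V_t$ are fixed and the $Y_t$ are independent. So $\log\Lambda$ is a sum of conditionally independent terms, and
\begin{equation}
\E\big[(\log\Lambda-nG_i)^2\big]\le\sum_{t=1}^n\E\Big[\log^2\frac{P(Y_t|V_t)}{P_Y(Y_t)}\Big].
\end{equation}
Given $V_t=v$, the $t$-th expectation equals $\sum_yP_Y(y)\rho_y\log^2\rho_y$, where $\rho_y\triangleq P(y|v)/P_Y(y)$. It is therefore at most the maximum $c$ of $\rho\log^2\rho$ over $0\le\rho\le1/q$, where $q$ is the smallest letter probability of $P_{Y_1}$ and $P_{Y_2}$. Thus
\begin{equation}\label{eq:cheb}
\Pr[\log\Lambda-nG_i>n\delta]\le\frac c{n\delta^2}.
\end{equation}
If $G_i<a-\delta$, then one of the events in \eqref{eq:bayes} and \eqref{eq:cheb} occurs. Adding the two bounds proves the lemma. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm2}}\label{app:fix}

For achievability, use Appendix~\ref{app:ach} with $\sigma_0=1$, $\mathcal D_0=\mathcal Y_0^n$, and codebook $0$ only. No message on link $k$ then exceeds $nR_k$ bits.

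For the converse, follow Section~\ref{sec:converse}. Now $H(\M_k|J=0)\le nR_k+1$, and the chain rule gives
\begin{align*}
I(U_0;Y_0|J=0)&=I(Y_0^{T-1},T;Y_0|J=0)\\
&\quad+H(\M_0|J=0)/n,\\
I(U_i;Y_0|U_0,J=0)&=H(\M_i|\M_0,J=0)/n.
\end{align*}
By \eqref{eq:chain} with $F=J$, we have $\sigma_0I(Y_0^{T-1},T;Y_0|J=0)\le2/n$. So for large $n$,
\begin{align}
\sigma_0I(U_0;Y_0|J=0)&\le\sigma_0R_0+\delta,\\
\sigma_0I(U_i;Y_0|U_0,J=0)&\le\sigma_0R_i+\delta.
\end{align}
These conditions survive the alphabet reduction and hold in the limit with $\delta=0$. There $\sigma_0\ge1-\epsilon_1-\epsilon_2>0$, so $(U_0^0,U_1^0,U_2^0)$ is the required tuple. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, pp.~533--542, 1986.
\bibitem{Han} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6, pp.~759--772, 1987.
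\bibitem{SWT} S. Salehkalaibar, M. Wigger, and R. Timo, ``On hypothesis testing against conditional independence with multiple decision centers,'' \emph{IEEE Trans. Commun.}, vol.~66, no.~6, pp.~2409--2420, 2018.
\bibitem{SW} S. Salehkalaibar and M. Wigger, ``Distributed hypothesis testing with variable-length coding,'' arXiv:2005.08610, 2020.
\bibitem{HSW} M. Hamad, M. Sarkiss, and M. Wigger, ``Benefits of rate-sharing for distributed hypothesis testing,'' arXiv:2202.02282, 2022.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625, 2018.
\bibitem{Multihop} M. Hamad, M. Wigger, and M. Sarkiss, ``Multi-hop network with multiple decision centers under expected-rate constraints,'' arXiv:2208.14243, 2022.
\bibitem{Typical} M. Hamad, M. Wigger, and M. Sarkiss, ``Strong converses using typical changes of measures and asymptotic Markov chains,'' arXiv:2301.06289, 2023.
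\bibitem{Wolfowitz} J. Wolfowitz, ``The coding of messages subject to chance errors,'' \emph{Illinois J. Math.}, vol.~1, no.~4, pp.~591--606, 1957.
\bibitem{Oohama} Y. Oohama, ``Exponent function for one helper source coding problem at rates outside the rate region,'' arXiv:1504.05891, 2015.
\bibitem{WW} H. Wu and S. Watanabe, ``Distributed hypothesis testing against dependence,'' arXiv:2608.24403, 2026.
\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
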